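# A Short Proof of Tracking Convergence in Fixed-Time Behavioral Control with Bounded Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the fixed-time behavioral controller of Zhou, Cheng, Sun and Xia for networked second-order agents. Their main closed-loop theorem states that each sliding variable eventually stays in any prescribed ball around zero. Under their standing assumption, which amounts to boundedness of the lumped uncertainty along the solution, we prove this theorem from one energy inequality and the monotonicity of the adaptive gain. The proof uses no approximation theorem, fixed-time lemma or Barbalat-type lemma. When the reaching gains are large relative to the initial data and the uncertainty, a scalar comparison also gives an explicit settling time. Their other theorem, on the merged kinematic velocity, is shown to be false as stated. We prove its collision-avoidance inequality under a gain condition weaker than theirs, and its formation inequality under added conditions on the task directions, speeds and formation gain.

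## I. Introduction

A team of autonomous agents often has to hold a formation while keeping clear of obstacles. The null-space-based approach ranks such tasks and projects each velocity command onto the directions that do not affect the more important tasks [3]. Convergence of the lower-priority tasks then depends on the independence of the task Jacobians, as studied by Antonelli [4] and by An and Lee [5]. A separate line of work, following Polyakov [6], seeks settling times that are bounded uniformly in the initial state.

Zhou, Cheng, Sun and Xia [1], extending [2], combine these ideas for uncertain second-order agents. They state two theorems. Theorem 1 of [1] concerns an ideal agent that moves exactly with the merged velocity. Theorem 2 of [1], which we regard as the main theorem, concerns the actual closed loop with its sliding-mode controller, neural network and adaptive switching gain. It asserts that, for a given $\delta_s>0$, every sliding variable has norm at most $\delta_s$ after a finite time.

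The proof of Theorem 2 in [1] first bounds the estimation errors. It then derives a second Lyapunov inequality, splits its gains in two ways and applies a fixed-time lemma. The resulting radius depends on the gains and the initial data. The usual way to reach every radius with fixed gains would be Barbalat's lemma or a nonsmooth LaSalle–Yoshizawa theorem [8]. We show that neither route is needed. The contributions are the following.

(1) We prove Theorem 2 of [1] in full, for every $\delta_s$ and all admissible gains, under the boundedness assumption used there. The switching gain is monotone and bounded, and it dominates the total variation of the network weights. Hence all the adaptive terms in the energy converge, which forces the sliding variable to converge as well. The explicit settling time for large reaching gains and the bounds on the tracking errors each take a few more lines.

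(2) We give counterexamples to Theorem 1 of [1], so that theorem has no proof at full strength. Its first inequality is proved under a weaker gain condition than in [1]. Its second is proved when the two task directions stay away from collinearity, the relevant speeds are bounded and the formation gain is large enough.

Section II fixes the setting. Sections III and IV treat the two theorems, which are numbered as in [1]. Section V compares the arguments and Section VI concludes. All proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $y^{[r]}=|y|^r\operatorname{sgn}(y)$. Scalar functions act on vectors componentwise. "Absolutely continuous" is meant locally, and differential relations hold almost everywhere.

## II. Preliminaries and Problem Formulation

### A. Fixed-Time Comparison

All explicit times below come from the classical settling-time integral; compare [6], [7]. It is not used in the proof of the main result, Theorem 2(a).

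**Lemma 1.** *Let $R>0$, and let $g$ be continuous and positive on $[R,\infty)$ with $T:=\int_R^\infty dr/g(r)<\infty$. Let $y$ be absolutely continuous on $[t_0,\infty)$, with $\dot y\le-g(y)$ whenever $y>R$. Then $y(t)\le R$ for all $t\ge t_0+T$. If $g(r)\ge\max\{ar^{m_1},br^{m_2}\}$ on $[R,\infty)$, where $a,b>0$ and $0<m_2<1<m_1$, then*

$$
T\le\frac1{a(m_1-1)}+\frac1{b(1-m_2)}.\tag{1}
$$

The design in [1] uses positive constants $\beta_1,\beta_2,\phi_s,r_0,r_1,r_2$ with $\frac12<r_0<1$ and $r_0r_2<1<r_0r_1$. Put $A(y)=(\beta_1y^{[r_1]}+\beta_2y^{[r_2]})^{[r_0]}$ and $\alpha_s=A(\phi_s)$, and define

$$
\alpha(y)=\begin{cases}
A(y),&|y|>\phi_s,\\[2pt]
\alpha_s\big[(2-r_0)\,y/\phi_s-(1-r_0)(y/\phi_s)^{[2]}\big],&|y|\le\phi_s.
\end{cases}\tag{2}
$$

This function is odd, strictly increasing and locally Lipschitz. The integral $\tau(R):=\int_R^\infty dr/\alpha(r)$ is finite for each $R>0$, and (1) gives

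$$
\tau(\phi_s)\le\frac1{\beta_1^{r_0}(r_0r_1-1)}+\frac1{\beta_2^{r_0}(1-r_0r_2)}.\tag{3}
$$

### B. Problem Formulation

There are $n\ge2$ agents in $\mathbb R^3$. Each argument treats one agent at a time, so we omit the agent index. The dynamics are

$$
\dot x_1=x_2,\qquad \dot x_2=u+f(x_1,x_2)+\Delta,\tag{4}
$$

where $u$ is the input, $f$ is unknown and locally Lipschitz, and $\Delta$ is a disturbance. Solutions are considered on $[0,\infty)$ and, as in [1], in the sense of Filippov. The kinematic layer of the design generates a reference $x_d$, and the dynamic layer chooses $u$ to track it.

## III. Fixed-Time Behavioral Control Analysis

### A. Merged Desired Velocities

Let $x^o$ be the position of the nearest object, and let $\hat x$ be the agent's estimate of the leader's position. The design uses the velocities of both. We therefore take both to be absolutely continuous, except that the nearest object may change at isolated instants, across which the distance to it is continuous.

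Given a repulsion radius $d$ and a formation radius $d_0$ with $2\phi_s\le\min\{d^2,d_0^2\}$, set

$$
p=x_1-x^o,\quad q=x_1-\hat x,\quad e_o=\tfrac12(d^2-\|p\|^2),\quad e_f=\tfrac12(d_0^2-\|q\|^2).
$$

For $p,q\ne0$, the avoidance and formation velocities are

$$
v_o=\frac{p}{\|p\|^2}\big[\lambda_o\alpha(e_o)+p^\top\dot x^o\big],\qquad
v_f=\frac{q}{\|q\|^2}\big[\lambda_f\alpha(e_f)+q^\top\dot{\hat x}\big].\tag{5}
$$

Here $\lambda_f>0$ is constant, while $\lambda_o>0$ may depend on the state. In this section the agent moves with the merged velocity of [1, (21)]. When $\|p\|\le d$, this means

$$
\dot x_1=v_o+Pv_f+v_c,\qquad P=I-pp^\top/\|p\|^2.\tag{6}
$$

The escape term $v_c$ has norm at most a constant $\delta_d$ and vanishes unless $v_o+v_f=0$. When $\|p\|>d$, avoidance is inactive and $\dot x_1=v_f$. On $\|p\|=d$, convex combinations of the two velocities are allowed.

**Remark 1.** For $e=e_o$ or $e=e_f$, the law in [1] replaces $\alpha(e)$ by $A(e)$ at instants when $\dot e=-c_0A(e)$, where $c_0>0$ is a constant. This does not affect Theorem 1 below. Its proof evaluates $\alpha$ only on $[\phi_s,\infty)$, where the two functions agree.

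### B. Counterexamples

Theorem 1 of [1] asserts that, from any initial errors, both

$$
\|p\|\ge\tilde d:=\sqrt{d^2-2\phi_s}\qquad\text{and}\qquad\|q\|\ge\tilde d_0:=\sqrt{d_0^2-2\phi_s}\tag{7}
$$

hold after some time. Take the values $d=2$, $d_0=3$, $\phi_s=0.01$ from the simulations in [1], so that $\tilde d_0>2.99$. Let the leader rest at the origin and start every estimator there, so that $\hat x\equiv0$. Let $w_1,\dots,w_6$ be the six signed coordinate unit vectors.

**Example 1.** Place agent $i$ at $2w_i$ and a static obstacle at $4w_i$, for $i=1,\dots,6$. The agents are at least $2\sqrt2$ apart, so the nearest object to each agent is its own obstacle. Thus $p=-2w_i$ and $q=2w_i$, and (5) gives

$$
v_o=0,\qquad v_f=\tfrac12\lambda_f\alpha(5/2)\,w_i\ne0.
$$

It follows that $v_c=0$ and $Pv_f=0$. The configuration is therefore an equilibrium for all gains, although $\|q\|=2<\tilde d_0$.

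**Example 2.** The conclusion also fails on an open set of initial positions. Use a single static obstacle at the origin and any constant $\lambda_o>0$. Start agent $i$ close to $2w_i$ with $\|x_1\|<2$.

Then $p=q=x_1$, and $v_o,v_f$ are positive multiples of $x_1$. Again $v_c=0$ and $Pv_f=0$, so the motion is radial and $\dot e_o=-\lambda_o\alpha(e_o)$. Since $\alpha$ is locally Lipschitz and $\alpha(0)=0$, the error $e_o$ stays positive. Hence $\|q\|<2$ for all time. The switch in Remark 1 does not occur when $e_o(0)$ is small, because $A(e)/\alpha(e)\to\infty$ as $e\downarrow0$.

The faulty step is Case C of [1, Appendix D], where a lemma about the velocity $v_f$ is applied to the projected velocity (6).

### C. A Corrected Statement

The fraction of the formation feedback that survives the projection is

$$
\mu:=q^\top Pq/\|q\|^2=\sin^2\angle(p,q).
$$

This factor already appears in the appendix of [2], where a gain condition divides by its initial value. It vanishes in both examples.

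**Theorem 1.** *Consider a motion as in Section III-A.*

*(a) If $\kappa_o:=\inf_t\lambda_o-d\,\delta_d/\alpha_s>0$, then $\|p(t)\|\ge\tilde d$ for all $t\ge\tau(\phi_s)/\kappa_o$.*

*(b) Let $t_0,L\ge0$ and $\mu_0\in(0,1]$. Suppose that*

$$
\mu\ge\mu_0,\qquad\|\dot{\hat x}\|+\|v_o\|\le L\tag{8}
$$

*at almost every $t\ge t_0$ for which $\|p\|\le d$ and $\|q\|<\tilde d_0$. If*

$$
\kappa_f:=\mu_0\lambda_f-d_0\big(L\sqrt{1-\mu_0}+\delta_d\big)/\alpha_s>0,
$$

*then $\|q(t)\|\ge\tilde d_0$ for all $t\ge t_0+\tau(\phi_s)/\kappa_f$.*

The proof is in Appendix B. When both sets of hypotheses hold, (7) holds after the larger of the two times.

**Remark 2.** The condition in (a) does not involve the initial errors, and it follows from the requirement $\lambda_o\ge\lambda_{i,o3}$ in [1, Appendix D]. Indeed, in the notation used there, $\lambda_{i,o3}>(\gamma_{i,o}/\gamma_{i,\varepsilon})L_{io}\delta_d/\alpha_s$, with $\gamma_{i,o}>\gamma_{i,\varepsilon}$ and $L_{io}>d$.

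If $\tilde d>0$, then after the time in (a) we have $\|v_o\|\le\lambda_o\alpha_s/\tilde d+\|\dot x^o\|$ whenever $\|p\|\le d$. Bounds on $\lambda_o$, $\dot x^o$ and $\dot{\hat x}$ then supply $L$. The examples show that the condition on $\mu$ cannot simply be dropped.

## IV. Robust Tracking Control Analysis

We return to the dynamics (4). As in [1], whose controller uses $\ddot x_d$, the reference is a signal with absolutely continuous derivative. Nothing from Section III is used here.

With $\tilde x_1=x_1-x_d$, $\tilde x_2=x_2-\dot x_d$ and constants $\varrho,c_1,c_2>0$, put

$$
s=\varrho\big[\tilde x_2+c_1\tilde x_1+c_2\alpha(\tilde x_1)\big].\tag{9}
$$

The sliding variable $\mathcal S$ of [1, (23)] has $\mathcal S_j=0$ on the surface $\tilde x_{2j}+c_1\tilde x_{1j}+c_2A(\tilde x_{1j})=0$, and $\mathcal S_j=s_j$ elsewhere. In particular, $\|\mathcal S\|\le\|s\|$. These surfaces have measure zero, so writing $s$ for $\mathcal S$ in the controller does not change its Filippov solutions. The controller is then

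$$
u=-k_1(t)s^{[\gamma_1]}-k_2(t)s^{[\gamma_2]}-\hat W^\top\varphi-\hat\delta\operatorname{sgn}(s),\tag{10}
$$

$$
\dot{\hat W}=\Gamma\varphi s^\top,\qquad\dot{\hat\delta}=\gamma_3\|s\|_1.\tag{11}
$$

Here $0<\gamma_2<1<\gamma_1$, $\gamma_3>0$, and $\Gamma$ is symmetric positive definite. The gains may be any continuous functions with $k_1\ge a>0$ and $k_2\ge b>0$, which includes the sigmoidal gains of [1]. The vector $\varphi\in\mathbb R^h$ consists of Gaussian basis functions, and we use only the bound $\|\varphi\|\le\sqrt h$.

Along a Filippov solution, $\operatorname{sgn}(0)$ may take any value in $[-1,1]$, so $s^\top\operatorname{sgn}(s)=\|s\|_1$ still holds. At a discontinuity of $\varphi$, the same convex combination of its limit values enters (10) and (11), and it obeys the same bound.

Differentiating (9) gives

$$
\dot s=\varrho\,(u+F+\Delta),\qquad F:=f-\ddot x_d+c_1\tilde x_2+c_2\tfrac{d}{dt}\alpha(\tilde x_1).\tag{12}
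$$

**Assumption 1.** Along the solution, $F=W^{*\top}\varphi+\varepsilon$, where $W^*$ and $\varepsilon+\Delta$ are bounded.

This is the standing assumption of [1, (29) and Appendix E], where the network input is taken to remain in a compact set. It is a hypothesis both there and here. Since $\varphi$ is bounded and $W^*=0$ is allowed, it is equivalent to

$$
D:=\operatorname*{ess\,sup}_{t\ge0}\|F+\Delta\|_\infty<\infty.
$$

The ideal weights $W^*$ can thus be left out of the analysis. We use the energy

$$
E=\frac{\|s\|^2}{\varrho}+\operatorname{tr}\big(\hat W^\top\Gamma^{-1}\hat W\big)+\frac{(\hat\delta-D)^2}{\gamma_3}.\tag{13}
$$

**Theorem 2.** *Let each agent (4) be controlled by (10)–(11), with arbitrary initial data, and let Assumption 1 hold. Then the following statements hold for each agent.*

*(a) The parameters $\hat W$ and $\hat\delta$ converge, and $s(t)\to0$. Hence, for every $\delta_s>0$, there is a finite $T_S$ such that $\|\mathcal S(t)\|\le\|s(t)\|\le\delta_s$ for all $t\ge T_S$.*

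*(b) Put $g(r)=ar^{\gamma_1}+br^{\gamma_2}$ and $M=\big(\sqrt{\gamma_3}+\sqrt{h\|\Gamma\|}\,\big)\sqrt{E(0)}$. If $\theta:=M/g(\delta_s/\sqrt3)<1$, then one may take*

$$
T_S=\frac1{\varrho(1-\theta)}\left[\frac1{a(\gamma_1-1)}+\frac1{b(1-\gamma_2)}\right].\tag{14}
$$

The proof is in Appendix C. Taking the largest $T_S$ over the $n$ agents in (a) yields Theorem 2 of [1]. The hypotheses there on the estimator gain and on $\lambda_o$ only affect how $x_d$ is generated, and are not needed.

**Remark 3.** For given $D$, $E(0)$ and $\delta_s$, large $a$ and $b$ make $\theta\le\frac12$. The time (14) is then bounded in terms of the controller parameters alone. The gains required for this do depend on the initial data, as they do in [1, Appendix E].

For constant $W^*$, replacing $(\hat W,F)$ by $(\hat W-W^*,\varepsilon)$ leaves the equations for $s$, $\hat W$ and $\hat\delta$ unchanged. So $D$ and $M$ may also be computed from the approximation and weight errors, as in [1].

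The tracking errors inherit both conclusions.

**Corollary 1.** *Under the hypotheses of Theorem 2, $\tilde x_1\to0$ and $\tilde x_2\to0$. Moreover, let $\delta_s$ and $T_S$ be as in that theorem, and let $R>0$ and $\nu\in[0,1)$ satisfy $\delta_s/\varrho\le c_1R+\nu c_2\alpha(R)$. Then, for all $t\ge T_S+\tau(R)/((1-\nu)c_2)$,*

$$
\|\tilde x_1\|_\infty\le R,\qquad\|\tilde x_2\|_\infty\le\delta_s/\varrho+c_1R+c_2\alpha(R).
$$

## V. Comparisons with Previous Works

We know of no published proof of the tracking theorem other than the one in [1]. Table I compares our argument with that proof and with the standard adaptive-control argument, as it would apply here. All three begin with a nonincreasing energy.

**Table I. Steps that follow the energy inequality**

| Argument | Further steps | Conclusion for fixed gains |
|---|---|---|
| [1, Appendix E] | Bounds on estimation errors, a second Lyapunov inequality, two gain splittings, a fixed-time lemma | One radius, set by the gains and initial data, with an explicit time |
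| Standard argument, as in [8] | Integrability of the dissipation, its uniform continuity, Barbalat's lemma | Every radius |
| Theorem 2(a) | Convergence of a bounded monotone function, and the bound (16) | Every radius, and convergence of the adaptive parameters |

Several ingredients are borrowed. Up to a factor of two, (13) is one agent's part of the Lyapunov function in [1], with the ideal weights set to zero. The cancellation of the network term is the familiar passivity of gradient weight tuning [11]. Deducing integrability of an output from boundedness of a monotone gain is a standard device of high-gain adaptive control; see Willems and Byrnes [9] and the survey [10].

The simplification comes from noticing that this integrability also makes $\hat W$ converge. The energy itself then supplies the limit of $\|s\|$, and no estimate of $\dot s$ is required.

## VI. Conclusions

Under the bounded-uncertainty assumption of [1], its tracking theorem follows from an energy inequality and the monotonicity of the switching gain. The fixed-time reaching law is needed only for the explicit settling time, which holds for sufficiently large gains. The merged-velocity theorem of [1] is false as stated. Its avoidance inequality holds under a simple gain condition, and its formation inequality holds under the additional hypotheses of Theorem 1(b).

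## Appendix

### A. Proof of Lemma 1

Suppose that $y(t_1)>R$ for some $t_1\ge t_0$. Since $y$ decreases on every interval on which it exceeds $R$, it cannot cross $R$ upward. Hence $y>R$ on all of $[t_0,t_1]$. On this interval, $G(t)=\int_R^{y(t)}dr/g(r)$ is absolutely continuous and $\dot G\le-1$. Therefore

$$
0<G(t_1)\le G(t_0)-(t_1-t_0)\le T-(t_1-t_0),
$$

so $t_1<t_0+T$. The bound (1) follows from $T\le\int_1^\infty dr/(ar^{m_1})+\int_0^1dr/(br^{m_2})$. ∎

### B. Proof of Theorem 1

The two inequalities in (7) are equivalent to $e_o\le\phi_s$ and $e_f\le\phi_s$, respectively.

**(a)** If $e_o>\phi_s$, then $\|p\|<d$ and $\alpha(e_o)>\alpha_s$. Since $p^\top P=0$, equations (5) and (6) give

$$
\dot e_o=-p^\top(\dot x_1-\dot x^o)=-\lambda_o\alpha(e_o)-p^\top v_c\le-\lambda_o\alpha(e_o)+d\,\delta_d\le-\kappa_o\alpha(e_o).
$$

Apply Lemma 1 with $R=\phi_s$.

**(b)** Let $t\ge t_0$ and $e_f>\phi_s$, so that $\|q\|<d_0$ and $\alpha(e_f)>\alpha_s$. We have $q^\top Pv_f=\mu[\lambda_f\alpha(e_f)+q^\top\dot{\hat x}]$. As $v_o$ is parallel to $p$, we also have $|q^\top v_o|=\sqrt{1-\mu}\,\|q\|\|v_o\|$. Using $1-\mu\le\sqrt{1-\mu}$ and (8), the velocity (6) gives

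$$
\begin{aligned}
\dot e_f&=-\mu\lambda_f\alpha(e_f)+q^\top\big[(1-\mu)\dot{\hat x}-v_o-v_c\big]\\
&\le-\mu_0\lambda_f\alpha(e_f)+d_0\big(L\sqrt{1-\mu_0}+\delta_d\big)\le-\kappa_f\alpha(e_f).
\end{aligned}
$$

The velocity $v_f$ gives $\dot e_f=-\lambda_f\alpha(e_f)\le-\kappa_f\alpha(e_f)$. The same bound therefore holds for convex combinations of the two velocities. Apply Lemma 1 with $R=\phi_s$. ∎

### C. Proof of Theorem 2

**(a)** The function $E$ is absolutely continuous, and (10)–(12) give

$$
\begin{aligned}
\tfrac12\dot E&=s^\top(u+F+\Delta)+s^\top\hat W^\top\varphi+(\hat\delta-D)\|s\|_1\\
&=-k_1s^\top s^{[\gamma_1]}-k_2s^\top s^{[\gamma_2]}+s^\top(F+\Delta)-D\|s\|_1\le0.
\end{aligned}\tag{15}
$$

Thus $E\ge0$ has a finite limit, and $\hat\delta$ is bounded. Being nondecreasing, $\hat\delta$ converges. By (11),

$$
\|\dot{\hat W}\|_F\le\sqrt h\,\|\Gamma\|\,\|s\|_1=\frac{\sqrt h\,\|\Gamma\|}{\gamma_3}\,\dot{\hat\delta},\tag{16}
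$$

so $\dot{\hat W}$ is integrable and $\hat W$ converges too. Since $E$, $\hat W$ and $\hat\delta$ all converge, (13) shows that $\|s\|$ has a limit. This limit is zero, for otherwise $\dot{\hat\delta}\ge\gamma_3\|s\|$ would make $\hat\delta$ unbounded.

**(b)** From $E\le E(0)$ we get $|\hat\delta-D|\le\sqrt{\gamma_3E(0)}$ and $\|\hat W\|_F\le\sqrt{\|\Gamma\|E(0)}$. Let $y=|s_j|$ and $R=\delta_s/\sqrt3$. Whenever $y>R$, we have $M=\theta g(R)\le\theta g(y)$, so (10) and (12) give

$$
\dot y/\varrho\le-g(y)+D-\hat\delta+\sqrt h\,\|\hat W\|_F\le-g(y)+M\le-(1-\theta)g(y).
$$

By Lemma 1, $|s_j|\le\delta_s/\sqrt3$ for $j=1,2,3$ from the time (14) onward. ∎

### D. Proof of Corollary 1

By (9), $\dot{\tilde x}_1=\tilde x_2=s/\varrho-c_1\tilde x_1-c_2\alpha(\tilde x_1)$. For $t\ge T_S$ and $y=|\tilde x_{1j}|>R$, this yields

$$
\dot y\le\delta_s/\varrho-c_1y-c_2\alpha(y)\le-(1-\nu)c_2\alpha(y).
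$$

Lemma 1 gives the bound on $\tilde x_1$, and the formula for $\tilde x_2$ then gives the other bound. By Theorem 2(a), we may take $\nu=0$ and $\delta_s=\varrho c_1R$ for any $R>0$. Letting $R\downarrow0$ shows that both errors tend to zero. ∎
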